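\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Off}{\mathrm{Off}}

\title{Tight Regret Bounds for the Gapped Multi-Secretary Problem\\ with Bursty Arrivals via Price Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

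\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of a support gap in the multi-secretary problem when the numbers of candidates in the $T$ periods are independent copies of a random variable $D$ with finite variance. For one candidate per period and a mixture of two separated uniform value distributions, the optimal regret is known to have order $(\log T)^2$, one logarithm more than without a gap. We show that the same gap can cost a power of $T$ when arrivals are bursty. For this mixture and every such $D$, the optimal regret at the critical capacity has order
\[
(\log T)^2+\int_0^{\sqrt T}\sqrt{x\,\Prob(D>x)}\dd x ,
\]
and we find the leading constant whenever the integral dominates. We also determine the order of the regret at the worst capacity. A finite third moment preserves the log-squared rate. A tail of order $x^{-\alpha}$ with $2<\alpha<3$ gives regret of order $T^{(3-\alpha)/4}$ at the critical capacity and $T^{(3-\alpha)/(1+\alpha)}$ at the worst one. Under the same arrivals, values uniform on $[0,1]$ give regret $O(\log T)$. The lower bounds use price certificates: martingale prices that cross the gap on a rare event.
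\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker in the multi-secretary problem has $T$ periods in which to fill at most $k$ positions from a stream of candidates with independent values. Her regret is the expected sum of the $k$ best values less the expected sum of those she accepts. In the standard model, each period brings exactly one candidate.

The regret in that model is bounded when values have finite support \citep{AG}, and has order $\log T$ when they are uniform on an interval \citep{Lueker,Bray}. When the support consists of two separated intervals, with density bounded above and below on each, \citet{BKK} and \citet{JMZ} prove an $O((\log T)^2)$ bound. \citet{ZhangA} shows that this order is attained by a mixture of two uniform distributions at the critical capacity, where $k$ is the expected number of candidates from the upper interval. He also shows that the logarithmic factor in the bound of \citet{BKK} for vanishing edge densities is necessary. In all these results, the gap itself costs at most one logarithm.

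The analysis of \citet{ZhangA} traces that logarithm to the moderate deviations of a binomial count. This suggests that the cost of a gap depends on the arrival process. We ask how large it can be when the numbers of candidates in different periods are independent copies of a batch size $D$. We assume only that $D$ has positive mean and finite variance. Total demand then still obeys the central limit theorem, and the regret without gaps is still $O(\log T)$ (Proposition~\ref{prop:nogap}).

Our main results answer this question for the two-uniform mixture and every such $D$. Let $k_T$ be the critical capacity. Theorems~\ref{thm:critical} and~\ref{thm:worst} show that
\begin{align}
\Reg(T,k_T)&\asymp(\log T)^2+\int_0^{\sqrt T}\sqrt{x\,\Prob(D>x)}\dd x,\label{eq:intro-critical}\\
\sup_k\Reg(T,k)&\asymp(\log T)^2+\sum_{s=1}^T\ \sup_{x>0}\ \min\Bigl\{\frac{x^2}{s^2},\,x\,\Prob(D>x)\Bigr\}.\label{eq:intro-worst}
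\end{align}
The implied constants depend on the two distributions, and no regularity of the tail is required. When the integral in \eqref{eq:intro-critical} grows faster than $(\log T)^2$, we determine $\Reg(T,k_T)$ up to a factor $1+o(1)$. The lower bounds allow the decision maker to see a whole batch before acting on it. The upper bounds use policies that see one candidate at a time.

Table~\ref{tab:summary} lists some consequences. The transition occurs at tail index three. The lower bound of \citet{ZhangA} can be raised, on his own value distribution, to any larger power of $\log T$ and to any power of $T$ below $T^{1/4}$. At the worst capacity it can be raised to any power below $T^{1/3}$. Neither limiting power is attained with finite variance (Corollaries~\ref{cor:critical} and~\ref{cor:worst}).

\begin{table}[ht]
\centering
\caption{Optimal regret. The first row is known \citep{Lueker,Bray,BKK,JMZ,ZhangA}. ``No gap'' means values uniform on $[0,1]$, and ``gap'' means the two-uniform mixture.}
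\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Batch size & No gap & Gap, critical $k$ & Gap, worst $k$\\
\midrule
$D=1$ & $O(\log T)$ & $\Theta((\log T)^2)$ & $\Theta((\log T)^2)$\\
$\E D^3<\infty$ & $O(\log T)$ & $\Theta((\log T)^2)$ & $\Theta((\log T)^2)$\\
$\Prob(D>x)\asymp x^{-3}(\log x)^a$, $a\ge2$ & $O(\log T)$ & $\Theta((\log T)^{1+a/2})$ & $\Theta((\log T)^{1+a/2})$\\
$\Prob(D>x)\asymp x^{-\alpha}$, $2<\alpha<3$ & $O(\log T)$ & $\Theta(T^{(3-\alpha)/4})$ & $\Theta(T^{(3-\alpha)/(1+\alpha)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower bounds by price certificates}

We first explain \eqref{eq:intro-critical} informally. Call a candidate high or low according to the interval that contains its value. Let $N$ be the number of high candidates in one period and $G$ the width of the gap. Suppose that capacity exceeds the expected remaining high demand by $x$. This surplus must be spent on low candidates. Spending it at rate $u$ means accepting values below the top of the lower interval, at a cost of $Ru^2/2$ per period for a constant $R$.

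Spending slowly has a different cost, because it must begin earlier. Once the surplus has fallen to $y$, a batch with more than $y$ high candidates makes some of the earlier acceptances mistakes. Each mistake costs $G$, so the expected cost is $G\int_y^x\Prob(N>t)\dd t$ per period. The best choice of $u$ at each level $y$ gives the total
\begin{equation}\label{eq:Lambda}
\Lambda(x):=\sqrt{2RG}\int_0^x\Bigl(\int_y^x\Prob(N>t)\dd t\Bigr)^{1/2}\dd y .
\end{equation}
At the critical capacity, ordinary fluctuations create a surplus of order $\sqrt T$, and $\Lambda(\sqrt T)$ is comparable to the integral in \eqref{eq:intro-critical}.

To prove that every policy pays this cost, we charge for capacity at a martingale price. The price starts at or just below the lower edge of the gap. It jumps almost across the gap when a specified rare event, called an alarm, occurs, and otherwise drifts slowly downward. The lower bound gains from the covariance between the alarms and high demand, and loses a quadratic term from the drift. We call such a price process a price certificate.

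The two terms in \eqref{eq:intro-critical} come from two kinds of alarm. A single large batch gives $\Lambda$. A moderate deviation of demand over a long block of periods gives $(\log T)^2$. The latter construction needs only the central limit theorem. For $D=1$ it is a short alternative proof of the main theorem of \citet{ZhangA}.

\subsection{Additional related literature}

Polynomial regret is already known to arise from a different cause. \citet{BKK} obtain it from densities that vanish at the operating threshold. \citet{ZhangB} obtains it, for requests of bounded random size, when little resource mass lies near the operating value-to-size ratio. He proves an $O((\log T)^2)$ bound, under regularity conditions, when that mass grows linearly. In our instances the value density is constant on both sides of the gap, and the additional regret comes from the tail of the batch size.

Several of our tools are established. Martingale bid prices are studied by \citet{AA}, and the duality behind them is related to the information relaxations of \citet{BSS}. What is specific to our lower bounds is the choice of martingale. The accounting of regret one decision at a time is the compensated coupling of \citet{VB}. The policy in Section~\ref{sec:worst} is the conservativeness-with-respect-to-gaps rule of \citet{BKK} with a wider buffer, and the policy in Section~\ref{sec:critical} uses their rule when capacity is short. The upper tail estimate in the appendix follows the truncation method of \citet{FN}.

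\subsection{Organization}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:framework} develops price certificates. Section~\ref{sec:critical} treats the critical capacity, and Section~\ref{sec:worst} the worst capacity. Appendices~\ref{app:tail} and~\ref{app:sums} contain the estimates for tail functionals and for sums.

\section{Model setup}\label{sec:model}

Fix $0\le a_1<b_1<a_2<b_2$ and $q\in(0,1)$, and put $p:=1-q$. Values are independent with distribution
\[
F=p\,\mathrm{Unif}[a_1,b_1]+q\,\mathrm{Unif}[a_2,b_2].
\]
A candidate is \emph{low} if its value is in $[a_1,b_1]$ and \emph{high} otherwise. The numbers of candidates in the $T$ periods are independent copies of a nonnegative integer variable $D$, independent of the values. Throughout the paper,
\[
\mu:=\E D>0,\qquad \E D^2<\infty .
\]

A policy knows $T$ and both distributions, and irrevocably accepts at most $k$ candidates. A \emph{batch policy} sees all candidates of the current period before deciding on them. A \emph{sequential policy} knows the current period, but decides on each candidate before learning whether another follows. Let $\ALG$ be the accepted value. Let $\OPT$ be the sum of the $k$ largest values, or of all values if there are fewer than $k$. We write $\Reg(T,k)$ for the infimum of $\E[\OPT-\ALG]$ over either class of policies. We prove lower bounds for batch policies and upper bounds for sequential policies, so every result holds under both definitions.

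Let $N$ be the number of high candidates in one period. Define
\begin{gather*}
m:=\E N=q\mu,\qquad \sigma^2:=\Var N=q^2\Var D+pq\mu>0,\qquad \psi(x):=\Prob(N>x),\\
G:=a_2-b_1,\qquad L_-:=b_1-a_1,\qquad L_+:=b_2-a_2,\qquad R:=L_-/(p\mu).
\end{gather*}
The critical capacity is $k_T:=\lfloor mT\rfloor$. We write $S_n$ for a sum of $n$ independent copies of $N-m$. Periods are numbered backward, so period $s$ is followed by $s-1$ further periods.

Define $\Lambda$ by \eqref{eq:Lambda} for $x\ge0$, and put $\Lambda(x):=0$ for $x<0$. With $Z$ standard normal, let
\begin{gather*}
I(x):=\int_0^x\sqrt{y\,\psi(y)}\dd y,\qquad \bar\Lambda_T:=\E\Lambda(\sigma\sqrt T\,Z),\\
w_s:=\sup_{x>0}\min\{x^2/s^2,\,x\psi(x)\},\qquad W_T:=\sum_{s=1}^Tw_s .
\end{gather*}
Markov's inequality gives
\begin{equation}\label{eq:markov}
\psi(x)\le Cx^{-2},\qquad \int_y^\infty\psi\le C/y,\qquad w_s\le Cs^{-2/3},\qquad W_T\le CT^{1/3}.
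\end{equation}
Lemma~\ref{lem:functionals} shows that $\bar\Lambda_T\asymp\Lambda(\sqrt T)\asymp I(\sqrt T)$. It also shows that $I$ and $W_T$ change by bounded factors when $\psi(x)$ is replaced by $\Prob(D>x)$.

Positive constants, including those in $\asymp$, depend only on $F$ and the law of $D$. A constant $C_\eps$ may also depend on $\eps$. The horizon $T$ is always sufficiently large, depending on $\eps$ where that parameter appears.

\section{Common price-certificate framework}\label{sec:framework}

\subsection{Online and offline accounting}

Let $N^+$ and $N^-$ be the total numbers of high and low candidates, and put $X:=k-N^+$. The offline optimum takes the best $\min\{k,N^+\}$ high candidates and the best $X_+$ low ones. If there are too few low candidates, we pad them with values equal to zero. Let $\Off$ be the sum of $b_1-v$ over these $X_+$ values $v$.

For a policy, let $A$ be the number of low candidates accepted and $c_0$ the unused capacity. Consider a candidate who arrives when the remaining capacity is $c$. Accepting a low candidate is an \emph{error} if at least $c$ high candidates come later. Rejecting a high candidate is an \emph{error} if fewer than $c$ high candidates come later.

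\begin{lemma}[Pathwise bounds]\label{lem:pathwise}
On every sample path, and for every $z\in[-b_1,G]$,
\begin{align}
\OPT-\ALG&\ge z(A-X_+)+\sum_{\text{low accepted}}(b_1-v)-\Off,\label{eq:path-lower}\\
\OPT-\ALG&\le G\cdot\#\{\text{errors}\}+\sum_{\text{low accepted}}(b_1-v)+\sum_{\text{high rejected}}(v-a_2)+b_1c_0 .\label{eq:path-upper}
\end{align}
\end{lemma}

\begin{proof}
Let $H$ be the number of high candidates accepted. Since $H\le\min\{N^+,k-A\}$, we have $\min\{k,N^+\}-H\ge(A-X_+)_+$. The offline optimum therefore collects at least $a_2(A-X_+)_+$ more from high candidates than the policy does. From low candidates it collects $b_1X_+-\Off$. Now \eqref{eq:path-lower} follows from $a_2t_+-b_1t=\max\{Gt,-b_1t\}\ge zt$.

Since $H+A+c_0=k$, the value of any selection equals $\sum_{\text{high}}(v-a_2)+b_1k+GH$ minus the last three terms of \eqref{eq:path-upper}. Those terms are nonnegative for the offline selection. It remains to check that $\min\{k,N^+\}-H$ is the number of errors. Track the number of high candidates accepted so far, plus the minimum of the remaining capacity and the number of remaining high candidates. This quantity falls by one at each error and is otherwise constant.
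\end{proof}

\begin{lemma}[Offline cost]\label{lem:offline}
If $0\le d\le p\mu T/2$ and $k=\lfloor mT+d\rfloor$, then $\E\,\Off\le Rd^2/(2T)+C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lower-tail}, the event $\mathcal G:=\{X\le 3p\mu T/4\le N^-\}$ fails with exponentially small probability. Its complement contributes $O(1)$, since $\Off\le b_1k$. Put $x:=X+\frac12$, $M:=N^-+1$ and $\rho:=d/(p\mu T)$. On $\mathcal G$, the means of uniform order statistics give
\[
\E[\Off\mid N^+,N^-]=\frac{L_-X_+(X_++1)}{2M}\le\frac{L_-x^2}{2M}
=\frac{L_-}2\Bigl(2\rho x-\rho^2M+\frac{(x-\rho M)^2}{M}\Bigr).
\]
The variable $2\rho x-\rho^2M$ has mean $d^2/(p\mu T)+O(1)$. By Cauchy--Schwarz, restricting it to $\mathcal G$ changes this by $O(1)$. The variable $x-\rho M$ has mean $O(1)$ and variance $O(T)$, so the last term contributes $O(1)$ on $\mathcal G$.
\end{proof}

\subsection{Price certificate}

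Divide the horizon into consecutive blocks $1,\dots,r$, numbered in order of arrival. Block $i$ has $n_i$ periods and $M_i$ high candidates. The variable $X_i:=X+M_i$ depends only on the other blocks.

An \emph{alarm} for block $i$ is an event $B_i$, determined by $M_i$ and its own independent randomization, such that $\Prob(B_i\mid M_i)$ is nondecreasing in $M_i$. The empty event is allowed. Let $\mathcal A_i$ be the event that none of $B_1,\dots,B_{i-1}$ occurs. Given $\zeta_0\ge0$, define the \emph{discounts}
\[
\zeta_i:=\zeta_0+G\sum_{j\le i}\Prob(B_j).
\]

\begin{proposition}[Certificate inequality]\label{prop:certificate}
Suppose that $\zeta_r\le\min\{G,L_-\}$. For every batch policy and all real numbers $h_1,\dots,h_r$,
\begin{equation}\label{eq:certificate}
\E[\OPT-\ALG+\Off]\ge\zeta_0\E X_+
+G\sum_{i=1}^r\Prob(\mathcal A_i,\,X_i\ge h_i)\Cov(\1_{B_i},M_i\wedge h_i)
-\sum_{i=1}^r\frac{n_i\zeta_i^2}{2R}.
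\end{equation}
If $\zeta_0=0$ and $B_1$ is empty, this also holds conditionally on the first block. The later alarms and the $h_i$ may then depend on that block.
\end{proposition}

\begin{proof}
Define a martingale by
\[
z_0:=-\zeta_0,\qquad z_i:=z_{i-1}+G\,\1_{\mathcal A_i}\bigl(\1_{B_i}-\Prob(B_i)\bigr).
\]
The price is $b_1+z_i$. Before the first alarm, $z_i=-\zeta_i$. If the first alarm occurs in block $j$, then $z_i=G-\zeta_j\in[0,G]$ for all $i\ge j$. Hence $-\zeta_i\le z_i\le G$, and \eqref{eq:path-lower} applies with $z=z_r$.

Let $A_i$ be the number of low candidates accepted in block $i$. It is known at the end of that block, so $\E[z_rA_i]=\E[z_iA_i]\ge-\zeta_i\E A_i$. The contribution of block $i$ to $z_rA+\sum_{\text{low accepted}}(b_1-v)$ therefore has mean at least
\[
-\E\sum_{\text{low in block }i}\bigl(\zeta_i-(b_1-v)\bigr)_+=-\frac{n_i\zeta_i^2}{2R}.
\]

It remains to evaluate $-\E[z_rX_+]$. Write $X_+=X_i-M_i\wedge X_i$ and $\chi_i(h):=\Cov(\1_{B_i},M_i\wedge h)$. Conditioning the $i$th martingale increment on all other blocks gives
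\[
-\E[z_rX_+]=\zeta_0\E X_++G\sum_i\E\bigl[\1_{\mathcal A_i}\chi_i(X_i)\bigr].
\]
Nondecreasing functions of $M_i$ have nonnegative covariance. Thus $\chi_i(h)=\int_0^{h_+}\Cov(\1_{B_i},\1_{\{M_i>t\}})\dd t$ is nonnegative and nondecreasing. Restricting the $i$th expectation to $\{X_i\ge h_i\}$ proves \eqref{eq:certificate}. In the conditional version $z_1=0$, so the first block contributes a nonnegative amount. The remaining blocks are independent of it, and the argument is unchanged.
\end{proof}

\subsection{Dyadic certificates}

Blocks whose lengths halve toward the deadline turn any suitable list of upper-tail estimates into a regret bound.

\begin{proposition}[Dyadic certificate]\label{prop:dyadic}
There are constants $c,C,\eps_0>0$ and $C_1\ge2$ with the following property. Let $0\le d\le\eps_0T$. Let $\mathcal N$ be a set of powers of two in $[1,T/2]$. Suppose that $x_n,\pi_n\ge0$ satisfy $\sum_{n\in\mathcal N}\pi_n\le1$ and
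\begin{equation}\label{eq:dyadic}
\Prob(S_n\ge x_n)\ge\pi_n,\qquad n\pi_n\le x_n,\qquad C_1nd/T\le x_n\le d+\sqrt T\qquad(n\in\mathcal N).
\end{equation}
Then $\Reg(T,\lfloor mT+d\rfloor)\ge c\sum_{n\in\mathcal N}\pi_nx_n-C$.
\end{proposition}

\begin{proof}
Let $2^J$ be the largest power of two not exceeding $T/2$. End the horizon with blocks of lengths $2^J,\dots,2,1$, and index these blocks by their lengths. The earlier periods form one initial block.

Fix a small $\kappa>0$. For $n\in\mathcal N$, let $B_n$ be the upper-tail event of $M_n$ of probability $\kappa\pi_n$, with ties broken at random. All other alarms are empty, and we put $\pi_n=0$ for $n\notin\mathcal N$. On $B_n$ we have $M_n\ge h_n:=mn+x_n$. Since $\E(M_n\wedge h_n)\le mn$,
\[
\Cov(\1_{B_n},M_n\wedge h_n)\ge\kappa\pi_nx_n .
\]
By the central limit theorem, there is a constant $c_*\in(0,1/2)$ such that
\[
\Prob(X_n\ge h_n)\ge\Prob(S_{T-n}\le-\sqrt T-1)\ge2c_* .
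\]
Also $\Prob(\mathcal A_n)\ge1-\kappa$. For $\kappa\le c_*$, the covariance term in \eqref{eq:certificate} is at least $Gc_*\kappa\sum\pi_nx_n$.

Take $\zeta_0=Rd/T$. The discounts are at most $R\eps_0+G\kappa$, which is admissible for small $\eps_0$ and $\kappa$. Put $\Pi_n:=\sum_{n'\ge n}\pi_{n'}$. With all sums over powers of two, the last sum in \eqref{eq:certificate} equals
\[
\frac{Rd^2}{2T}+\frac{G\kappa d}{T}\sum_nn\Pi_n+\frac{G^2\kappa^2}{2R}\sum_nn\Pi_n^2 .
\]
We have $\sum n\Pi_n\le2\sum n\pi_n$. The sequence $\sqrt n\,\Pi_n$ is the convolution of $\sqrt n\,\pi_n$ with a summable geometric sequence, so $\sum n\Pi_n^2\le C\sum n\pi_n^2$. Finally, $\zeta_0\E X_+\ge Rd^2/T-C$. The terms in $d^2/T$ cancel by Lemma~\ref{lem:offline}. Using \eqref{eq:dyadic}, we obtain
\[
\Reg(T,\lfloor mT+d\rfloor)\ge G\kappa\Bigl(c_*-\frac2{C_1}-C\kappa\Bigr)\sum_n\pi_nx_n-C .
\]
Choose $C_1=8/c_*$, and then choose $\kappa$ small.
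\end{proof}

\section{The critical capacity}\label{sec:critical}

Throughout this section $k=k_T$. We construct one certificate for each term of \eqref{eq:intro-critical}, and then a policy that matches their sum.

\subsection{The moderate-deviation certificate}

\begin{proposition}[Log-squared lower bound]\label{prop:logsq}
There is $c>0$ such that $\Reg(T,k_T)\ge c(\log T)^2$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ consist of the powers of two between a large constant and $\sqrt T$. Take $d=0$, $x_n=\frac\sigma5\sqrt{n\log n}$ and $\pi_n=x_n/n$. By Lemma~\ref{lem:tail-below}(i), the hypotheses of Proposition~\ref{prop:dyadic} hold. Moreover, $\sum\pi_nx_n=\frac{\sigma^2}{25}\sum_{n\in\mathcal N}\log n\asymp(\log T)^2$.
\end{proof}

\subsection{The burst certificate}

Fix a small $\eps>0$. For the rest of this section put $n:=\lceil\eps^6T\rceil$. Call the first $T-n$ periods \emph{early} and the others \emph{late}. The surplus generated by the early periods is
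\begin{equation}\label{eq:Y}
Y:=k_T-mn-\#\{\text{early high candidates}\}.
\end{equation}
The rate of spending that leads to \eqref{eq:Lambda} is
\[
v_x(y):=\Bigl(\frac{2G}R\int_y^x\psi\Bigr)^{1/2}\quad(0\le y\le x),\qquad v_x(y):=0\quad(y>x).
\]
This function is continuous and nonincreasing. It satisfies $\Lambda(x)=R\int_0^xv_x$ and $v_x(y)\le C\min\{1,y^{-1/2}\}$.

\begin{proposition}[Burst lower bound]\label{prop:burst}
We have $\Reg(T,k_T)\ge(1-C\eps)\,\E\Lambda(Y-\eps\sqrt T)-C_\eps$.
\end{proposition}

\begin{proof}
We use the conditional form of Proposition~\ref{prop:certificate}. The early periods form the first block, and each late period is a block of its own. Put $x:=(Y-\eps\sqrt T)_+$ and $\ell:=\eps^{-2}$. We claim that
\begin{equation}\label{eq:burst-claim}
\E[\OPT-\ALG+\Off\mid\text{early periods}]\ge(1-C\eps)\Lambda(x)-C(\ell+x^2/n).
\end{equation}
This suffices, by Lemma~\ref{lem:offline} and $\E x^2\le CT$. If $v_x(\ell)=0$, then $\Lambda(x)\le C\ell$, and empty alarms prove \eqref{eq:burst-claim}. So assume $v_x(\ell)>0$.

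\emph{The alarms.} Let $y(t)$ solve $y'=v_x(y)$ with $y(0)=\ell$. Let $t_*$ be the smaller of $n$ and the first time at which $y'=0$. On $[0,t_*]$ the function $y$ is increasing, concave and at most $x$. Moreover,
\begin{equation}\label{eq:ode}
Ry''=-G\psi(y)\ \text{ almost everywhere},\qquad y'(t_*)\le x/n .
\end{equation}
Put $\mathcal E:=R\int_0^{t_*}(y')^2\dd t=R\int_\ell^{y(t_*)}v_x$. Since $v_x\le x/n$ beyond $y(t_*)$,
\begin{equation}\label{eq:energy}
\mathcal E\ge\Lambda(x)-C\ell-Rx^2/n .
\end{equation}
In period $s\le t_*$, the alarm is the event that more than $y(s)$ high candidates arrive. The other alarms are empty. We take every $h_i$ equal to $x$.

\emph{The discounts.} By \eqref{eq:ode}, the discount in period $s\le t_*$ is
\[
G\sum_{s\le j\le t_*}\psi(y(j))\le G\int_{s-1}^{t_*}\psi(y(t))\dd t\le Ry'(s-1)\le Rv_x(\ell)\le C\eps .
\]
It is zero in earlier periods. Thus the discounts are admissible, and the last sum in \eqref{eq:certificate} is at most $\mathcal E/2+C$. The same bound shows that the probability of any alarm is at most $C\eps$.

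\emph{The covariances.} For a late period, $X_i$ has the conditional law of $Y+m-S_{n-1}$. Chebyshev's inequality gives $\Prob(\mathcal A_i,X_i\ge x)\ge1-C\eps$. For $\ell\le y\le x$, define
\[
g(y):=\E\bigl[(N\wedge x)\1_{\{N>y\}}\bigr]=y\psi(y)+\int_y^x\psi .
\]
Then $\Cov(\1_{\{N>y\}},N\wedge x)\ge g(y)-m\psi(y)\ge(1-m/\ell)g(y)$. The function $g$ is nonincreasing and at most $m$. Hence, by \eqref{eq:ode} and integration by parts,
\begin{align*}
G\sum_{1\le s\le t_*}g(y(s))&\ge G\int_0^{t_*}g(y(t))\dd t-Gm\\
&=-R\int_0^{t_*}yy''\dd t+\frac{\mathcal E}2-Gm\ \ge\ \frac{3\mathcal E}2-\frac{Rx^2}n-Gm .
\end{align*}
The right side of \eqref{eq:certificate} is therefore at least $(1-C\eps)\mathcal E-C(1+x^2/n)$. Together with \eqref{eq:energy}, this proves \eqref{eq:burst-claim}.
\end{proof}

\subsection{A matching policy}

The policy spends its surplus slightly faster than $v_x$. The extra speed ensures that the main risk is a single large batch. Because $\psi$ may be irregular, we express the extra speed through the envelope
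\begin{equation}\label{eq:gamma}
\gamma(y):=y^{-1}\sup_{0<t\le y}t^{5/2}\psi(t)^{1/2}.
\end{equation}
Its properties are listed in Lemma~\ref{lem:envelope}.

Fix a sufficiently large constant $K=K(\eps)$. At the end of the early periods, set $x:=Y_++\eps\sqrt T$ and $\ell:=(\log T)^2$. For $y\ge\ell$, define
\[
v(y):=v_x(y)+\frac{\eps\gamma(y)+K\log T}{y},\qquad t(y):=\int_\ell^y\frac{\dd y'}{v(y')}.
\]
Let $y_s$ solve $t(y_s)=s$, so that $y_0=\ell$, and put $u_s:=(1+3\eps)(y_s-y_{s-1})$. Since $\sup_{y\ge\ell}v(y)\to0$ uniformly in $x$, we have $u_s\le p\mu$. The inequality $\gamma(y')\ge(y'/y)^{3/2}\gamma(y)$ for $y'\le y$ gives
\begin{equation}\label{eq:time}
t(y)\le\min\Bigl\{\frac{y^2}{2K\log T},\ \frac{2y^2}{\eps\gamma(y)}\Bigr\}.
\end{equation}

Let $c_s$ be the capacity at the start of period $s$, and put $d_s:=c_s-ms$. While capacity remains, the policy acts as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
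\item In an early period, it accepts exactly the high candidates.
\item In a late period $s$, a low candidate is \emph{eligible} if its value is at least $b_1-Ru_s$. A low candidate is accepted if and only if it is eligible and the current capacity exceeds the protection level $ms+(1+2\eps)y_s$.
\item A late period $s$ is a \emph{rationing period} if $d_s<-\sqrt{Ks\log T}$. In such a period, the policy rejects high candidates of value below $a_2+L_+|d_s|/(ms)$. It accepts all other high candidates.
\end{enumerate}
The expected number of eligible candidates in period $s$ is $u_s$.

\begin{proposition}[Upper bound]\label{prop:policy}
This sequential policy satisfies
\[
\E[\OPT-\ALG]\le\E\Lambda(Y+2\eps\sqrt T)+C\eps\Lambda(\sqrt T)+C_\eps(\log T)^2 .
\]
\end{proposition}

\begin{proof}
We bound the terms of \eqref{eq:path-upper}. The first three steps each give at most $C_\eps(\log T)^2$.

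\emph{Step 1: rationing.} In a rationing period, the rejections made by rule (iii) contribute at most $Cd_s^2/s^2$ in expectation to $\sum(v-a_2)$. Put $\Psi_s:=\min\{d_s,0\}^2/s$, and consider a period $2\le s\le n$ with $N$ high candidates.

If it is a rationing period, the number $\widetilde N$ of candidates above the threshold is binomial with parameters $N$ and $c_s/(ms)$. Then $d_{s-1}\ge d_s+m-\widetilde N$. The right side has conditional mean $d_s(s-1)/s$ and bounded variance. Hence the conditional mean of $\Psi_{s-1}$ is at most $\Psi_s-d_s^2/s^2+C/s$.

If $d_s<0$ and there is no rationing, then $d_{s-1}\ge d_s+m-N$. If $d_s\ge0$, then $d_{s-1}\ge-N$, because accepting a low candidate leaves capacity at least $ms$. In both cases the conditional mean of $\Psi_{s-1}$ is at most $\Psi_s+CK(\log T)/s$. Since $\E\Psi_n\le CT/n$, summation gives
\[
\E\sum_{s\text{ rationing}}d_s^2/s^2\le C_\eps(\log T)^2 .
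\]
A rejection by rule (iii) is an error only if the centered high count of the next $s-1$ periods is below $m-\sqrt{Ks\log T}$. By Lemma~\ref{lem:lower-tail}, this has probability at most $T^{-2}$. Such errors contribute $O(1)$.

\emph{Step 2: exhausted capacity.} A rejection at zero capacity is never an error. We bound the number of these rejections of high candidates that Step 1 has not counted. The inequality $(t-a)_+\le t^2/(4a)$ shows that the early periods contribute at most $CT/n$ in expectation. A rationing period contributes nothing if $c_s=0$. Otherwise it contributes at most
\[
\E(\widetilde N-c_s)_+\le\E[\widetilde N(\widetilde N-1)]/c_s\le C/s .
\]
Any other late period with $s\ge4K(\log T)/m^2$ starts with $c_s\ge ms/2$. It contributes at most $\E(N-ms/2)_+\le C/s$, since accepting a low candidate leaves capacity at least $ms$. Each remaining period contributes at most $m$.

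\emph{Step 3: unused capacity.} Condition on the early periods. Let $E_s$ count the candidates in periods $1,\dots,s$ who are high or eligible. Its mean is $ms+(1+3\eps)(y_s-\ell)$. By \eqref{eq:time}, $y_s^2\ge2Ks\log T$. Apply Lemma~\ref{lem:lower-tail} to each $E_s$, and also to the early high count. With unconditional probability at least $1-T^{-2}$,
\begin{equation}\label{eq:supply}
Y\le y_n\qquad\text{and}\qquad E_s\ge ms+(1+2\eps)y_s-2\ell\quad(0\le s\le n).
\end{equation}
Let $s+1$ be the last late period that ends with capacity at or below its protection level. Put $s=n$ if there is no such period. On \eqref{eq:supply}, we have $c_s\le ms+(1+2\eps)y_s+C$ in either case. Every high or eligible candidate is accepted from then on, so $c_0=c_s-E_s\le2\ell+C$. Thus $\E c_0\le C(\log T)^2$.

\emph{Step 4: low acceptances in one period.} A low candidate can be accepted in period $s$ only if $y_s\le d_s$. Condition on the past, and suppose that this holds. The expected sum of $b_1-v$ over eligible candidates is $Ru_s^2/2$.

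An acceptance is an error only if the current batch has size $D>\eps y_s$, or the centered high count of the next $s-1$ periods exceeds $(1+\eps)y_s$. Errors of the first kind, summed over all periods, have expected number at most
\[
\sum_s\frac{u_s}\mu\E\bigl[D\1_{\{D>\eps y_s\}}\bigr]\le C\int_0^\infty\E\bigl[D\1_{\{D>\eps y\}}\bigr]\dd y\le C/\eps .
\]
For the second kind, \eqref{eq:time} and $y_s\le k_T$ give $s\log y_s\le y_s^2/K$ and $s\gamma(y_s)^{1/2}\le y_s^2/\sqrt{\eps K\log T}$. Hence Lemma~\ref{lem:tail-above} applies. Since $s\gamma(y_s)\le2y_s^2/\eps$, it yields
\[
\Prob\bigl(S_{s-1}>(1+\eps)y_s\bigr)\le(s-1)\psi(y_s)+C_\eps/y_s .
\]
Define
\[
\phi(y):=\frac R2v(y)+G\,t(y)\psi(y)+\frac{C_\eps}y .
\]
By Cauchy--Schwarz, $(y_s-y_{s-1})^2\le\int_{y_{s-1}}^{y_s}v$. Also $t(y)\psi(y)\ge(s-1)\psi(y_s)$ on $[y_{s-1},y_s]$. Apart from errors of the first kind, the low acceptances in period $s$ therefore contribute at most $(1+3\eps)^2\int_{y_{s-1}}^{y_s}\phi$ to \eqref{eq:path-upper} in expectation. With $\bar d:=\max\{\ell,d_1,\dots,d_n\}$, their total contribution is at most
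\begin{equation}\label{eq:low-total}
(1+3\eps)^2\,\E\int_\ell^{\bar d}\phi(y)\dd y .
\end{equation}

\emph{Step 5: summing over levels.} By Fubini's theorem and $v\ge v_x$,
\[
G\int_\ell^xt(y)\psi(y)\dd y=\int_\ell^x\frac{Rv_x(y)^2}{2v(y)}\dd y\le\frac{\Lambda(x)}2 .
\]
Lemmas~\ref{lem:functionals} and~\ref{lem:envelope} then give
\begin{equation}\label{eq:below-x}
\int_\ell^x\phi\le(1+C\eps)\Lambda(x)+C_\eps(\log T)^2 .
\end{equation}
By \eqref{eq:time} and $y^3\psi(y)\le\gamma(y)^2$, we have $t(y)\psi(y)\le2\gamma(y)/(\eps y)$. In particular $\phi\le C_\eps$ on $[\ell,\infty)$. For $y\ge x$ we also have $\gamma(y)\le C(y/x)^{3/2}\Lambda(x)$. Thus, for $x\le x'\le k_T$,
\begin{equation}\label{eq:above-x}
\int_x^{x'}\phi\le\frac C\eps\Lambda(x)\bigl((x'/x)^{3/2}-1\bigr)+C_\eps(\log T)^2 .
\end{equation}

Let $N_i$ be the high count of period $i$, and put $\Xi:=\max_{0\le s\le n}\sum_{s<i\le n}(m-N_i)$. This variable is independent of $Y$, and $\E\Xi^2\le4\sigma^2n$ by Doob's inequality. We claim that, with probability at least $1-T^{-2}$, every positive $d_s$ with $s\le n$ is at most $Y+\Xi$.

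Suppose that $d_s>0$, so that capacity has not run out. If no rationing period precedes period $s$, then all high candidates so far were accepted, and $d_s\le Y+\Xi$. Otherwise let $j>s$ be the most recent rationing period. Then $\sum_{s<i<j}(m-N_i)>\sqrt{Kj\log T}-m$. Lemma~\ref{lem:lower-tail} and a union bound over $(s,j)$ prove the claim. The exceptional event contributes at most $C_\eps$ to \eqref{eq:low-total}.

Outside that event, the integral in \eqref{eq:low-total} vanishes unless $Y+\Xi>0$, and $\bar d\le x+\Xi$. Since $x\ge\eps\sqrt T$ and $n=\lceil\eps^6T\rceil$,
\[
\Prob(Y+\Xi>0\mid Y)\le\1_{\{Y>-\eps\sqrt T\}}+C\eps^4,\qquad
\E\bigl[(1+\Xi/x)^{3/2}-1\mid Y\bigr]\le C\eps^2 .
\]
By \eqref{eq:below-x} and \eqref{eq:above-x}, the quantity \eqref{eq:low-total} is at most
\[
\E\bigl[\Lambda(x)\1_{\{Y>-\eps\sqrt T\}}\bigr]+C\eps\,\E\Lambda(x)+C_\eps(\log T)^2 .
\]
On $\{Y>-\eps\sqrt T\}$ we have $x\le Y+2\eps\sqrt T$. Lemma~\ref{lem:functionals} gives $\E\Lambda(x)\le C\Lambda(\sqrt T)$. This completes the proof.
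\end{proof}

\subsection{The regret at the critical capacity}

\begin{theorem}[Critical capacity]\label{thm:critical}
Let $F$ be the two-uniform mixture, and let $D$ have positive mean and finite variance. Then
\[
\Reg(T,k_T)\asymp(\log T)^2+\int_0^{\sqrt T}\sqrt{x\,\Prob(D>x)}\dd x .
\]
Moreover, for every $\eps>0$ and all sufficiently large $T$,
\begin{equation}\label{eq:sharp}
(1-\eps)\bar\Lambda_T-C_\eps\le\Reg(T,k_T)\le(1+\eps)\bar\Lambda_T+C_\eps(\log T)^2 .
\end{equation}
In particular, if the integral divided by $(\log T)^2$ tends to infinity, then
\[
\Reg(T,k_T)=(1+o(1))\,\E\Lambda(\sigma\sqrt T\,Z).
\]
\end{theorem}

\begin{proof}
Propositions~\ref{prop:burst} and~\ref{prop:policy} and Lemma~\ref{lem:gaussian}, applied with a sufficiently small parameter, give \eqref{eq:sharp}. The order statement follows from \eqref{eq:sharp} with $\eps=1/2$, Proposition~\ref{prop:logsq} and Lemma~\ref{lem:functionals}.
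\end{proof}

\begin{corollary}\label{cor:critical}
Under the assumptions of Theorem~\ref{thm:critical}, $\Reg(T,k_T)=o(T^{1/4})$, and the rates in the critical-capacity column of Table~\ref{tab:summary} hold. If $\Prob(D>x)\sim A_0x^{-\alpha}$ with $A_0>0$ and $2<\alpha<3$, then
\[
\lim_{T\to\infty}\frac{\Reg(T,k_T)}{T^{(3-\alpha)/4}}
=\sqrt{\frac{2RGA_0q^\alpha}{\alpha-1}}\ \E\bigl[(\sigma Z_+)^{(3-\alpha)/2}\bigr]\int_0^1\sqrt{y^{1-\alpha}-1}\dd y .
\]
\end{corollary}

\begin{proof}
Finite variance gives $x^2\Prob(D>x)\to0$, which proves the first claim. A finite third moment gives $\Prob(D>x)\le Cx^{-3}$, so the integral is $O(\log T)$. The other rates follow by integration. For the limit, binomial concentration gives $\psi(x)\sim A_0q^\alpha x^{-\alpha}$. Apply dominated convergence in \eqref{eq:scaling}, and then in the expectation over $Z$.
\end{proof}

\section{The worst capacity}\label{sec:worst}

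A surplus larger than $\sqrt T$ exposes the decision maker to larger bursts. It also forces the offline optimum to spend quickly, which shortens the exposure. The quantity $W_T$ captures the worst balance between these effects. In this section we write $W:=W_T$.

\subsection{Shifted-capacity certificates}

\begin{proposition}[Lower bound]\label{prop:worst-lower}
There is $c>0$ such that $\sup_k\Reg(T,k)\ge cW$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:logsq}, we may assume that $W\ge(\log T)^2$. Let $K_0$ be as in Lemma~\ref{lem:tail-below}. Suppose that $n,\xi,w$ satisfy
\begin{equation}\label{eq:triple}
nw\ge2K_0,\qquad\min\{\xi^2/n^2,\ \xi\psi(\xi)\}\ge w/2 .
\end{equation}
Then $\xi^2\ge K_0n$. Put $x_n:=\xi/2$ and $\pi_n:=c_2nw/\xi$, where $c_2$ is a small constant. Lemma~\ref{lem:tail-below}(ii) and \eqref{eq:triple} give
\begin{equation}\label{eq:triple-out}
\Prob(S_n\ge x_n)\ge\pi_n,\qquad n\pi_n\le x_n,\qquad\pi_n\le c_2\sqrt{2w},\qquad\pi_nx_n=c_2nw/2 .
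\end{equation}

Give each power of two $n\le T/2$ the weight $nw_n$. Since $w_s$ is nonincreasing, the total weight is at least $W/3$. Discard those $n$ of weight below $2K_0$. This removes $O(\log T)$, so at least $W/4$ remains. For each remaining $n$, choose $\xi$ satisfying \eqref{eq:triple} with $w=w_n$. By \eqref{eq:markov}, $\sum\pi_n\le1$ when $c_2$ is small.

Set $d:=\eta\sqrt{TW}$ with $\eta:=1/(10C_1)$. By \eqref{eq:markov}, $d\le\eps_0T$. If $x_n<C_1nd/T$, then $w_n\le8C_1^2d^2/T^2$. These $n$ have total weight at most $8C_1^2\eta^2W\le W/12$. One of the following cases must therefore occur.

\emph{Case 1: the $n$ with $C_1nd/T\le x_n\le d$ have weight at least $W/12$.} Apply Proposition~\ref{prop:dyadic} to these $n$, using \eqref{eq:triple-out}.

\emph{Case 2: the $n$ with $x_n>d$ have weight at least $W/12$.} These $n$ sum to at most $T$, so one of them has $w_n\ge W/(12T)$. The corresponding $\xi$ satisfies
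\[
\xi\ge2\eta\sqrt{TW},\qquad\xi\psi(\xi)\ge W/(24T).
\]
By \eqref{eq:markov}, $\xi\le CT/W\le\eps_0T$. Choose a power of two $n'\in[T/(2C_1),T/C_1]$, and put $w:=\eta^2W/T$. Then $(n',\xi,w)$ satisfies \eqref{eq:triple}, and $n'w\asymp W$. Apply Proposition~\ref{prop:dyadic} with $\mathcal N=\{n'\}$ and with $\xi/2$ in place of $d$.
\end{proof}

\subsection{A policy for every capacity}

Define the \emph{rank} of a value $v$ to be $\mu(1-F(v))$. Ranks are uniform on $[0,\mu]$, and a candidate is almost surely high exactly when its rank is below $m$. A candidate of rank $u$ has value
\[
Q(u)=Q_0(u)+G\1_{\{u<m\}}+a_1\1_{\{u<\mu\}},
\]
where $Q_0$ is decreasing and Lipschitz, with $Q_0(\mu)=0$.

Consider a sequential policy that, in period $s$ with capacity $c\ge1$, accepts a candidate if its rank is at most a threshold $\theta=\theta_s(c)\in[0,\mu]$. Let $U^*$ be the $c$th smallest rank among later candidates, with $U^*=\mu$ if there are fewer than $c$. Define the \emph{loss} of a decision to be the decrease in the sum of the value collected so far and the offline optimum of what remains. The losses add up to $\OPT-\ALG$, and there is no loss at zero capacity.

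\begin{lemma}[Loss of one decision]\label{lem:one-step}
Condition on the earlier candidates and on the size $D$ of the current batch. Put $\rho:=\min\{c/s,\mu\}$. The expected loss is at most a constant times
\begin{equation}\label{eq:one-step}
(\theta-\rho)^2+\frac{1+D}s+G|\theta-m|\,\Prob(m\text{ lies between }\theta\text{ and }U^*)+a_1(\mu-\theta)\Prob(U^*=\mu).
\end{equation}
This remains true when $G=0$.
\end{lemma}

\begin{proof}
The current rank $U$ is independent of $U^*$. The loss is $|Q(U)-Q(U^*)|$ if $U$ lies between $\theta$ and $U^*$, and is zero otherwise. Integrate over $U$. The two jumps of $Q$ give the last two terms of \eqref{eq:one-step}, and $Q_0$ gives at most $C\,\E(\theta-U^*)^2$.

It remains to bound $\E(U^*-\rho)^2$. Let $J(u)$ count the candidates of rank at most $u$ in the next $s-1$ periods, and put $\Delta:=\sup_{0\le u\le\mu}|J(u)-su|$. The inequality of \citet{DKW} states that the empirical distribution function of $j$ independent samples has uniform error above $t$ with probability at most $Ce^{-2jt^2}$. Apply it conditionally on $J(\mu)$, which has mean $\mu(s-1)$ and variance at most $Cs$. This gives $\E\Delta^2\le Cs$. By the definition of $U^*$, we have $|U^*-\rho|\le\min\{\mu,(\Delta+D)/s\}$. Hence $\E(U^*-\rho)^2\le C(1+D)/s$.
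\end{proof}

\begin{proposition}[No gap]\label{prop:nogap}
If instead $a_1=0$ and $b_1=a_2$, then $\sup_k\Reg(T,k)=O(\log T)$ for every $D$ with finite variance.
\end{proposition}

\begin{proof}
Take $\theta=\rho$. By Lemma~\ref{lem:one-step}, period $s$ has expected loss at most $C\,\E[D(1+D)]/s$.
\end{proof}

We now return to the gapped model.

\begin{proposition}[Upper bound]\label{prop:worst-upper}
We have $\sup_k\Reg(T,k)\le C\bigl((\log T)^2+W\bigr)$.
\end{proposition}

\begin{proof}
For a large constant $K$, define the buffer
\[
r_s:=40s\sqrt{w_s}+\sqrt{Ks(\log T+\sqrt W)} .
\]
Take $\theta=\mu$ if $c\ge\mu s-r_s$. Otherwise, take $\theta=m$ if $|c-ms|\le r_s$. In all other cases take $\theta=c/s$. Then $|\theta-\rho|\le r_s/s$. We claim that \eqref{eq:one-step} is at most
\begin{equation}\label{eq:per-candidate}
C\bigl(r_s^2/s^2+(1+D)/s\bigr).
\end{equation}
This is immediate if $r_s>p\mu s/2$, so assume that $r_s\le p\mu s/2$.

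If $\theta<\mu$ and $U^*=\mu$, then fewer than $\mu s-r_s$ candidates come later. If $\theta<m\le U^*$, then fewer than $ms-r_s$ high candidates come later. By Lemma~\ref{lem:lower-tail}, each of these events has probability at most $1/T$.

It remains to treat $U^*<m<\theta$. Put $y:=\frac12\min\{c-ms,p\mu s\}$. Then $y\ge r_s/2$ and $\theta-m\le4y/s$. At least $c$ high candidates come later. So either $D>y$, or the centered high count of the next $s-1$ periods exceeds $y$. The third term of \eqref{eq:one-step} is therefore at most
\begin{equation}\label{eq:crossing}
CD/s+C(y/s)\,\Prob(S_{s-1}>y).
\end{equation}

We check the hypothesis of Lemma~\ref{lem:tail-above}. If $t\ge1$ and $\psi(t)>0$, then $w_j\ge t\psi(t)$ for all $j\le\sqrt{t/\psi(t)}$. Hence
\[
W\ge\tfrac12\min\bigl\{Tt\psi(t),\ t^{3/2}\psi(t)^{1/2}\bigr\}.
\]
It follows that $\gamma(y)^2\le\sup_{t\le y}t^3\psi(t)\le1+4W^2+2Wy^2/s$, and so
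\[
\log y+\gamma(y)^{1/2}\le C\bigl(\log T+\sqrt W+\sqrt{y^2/s}\bigr).
\]
Since $y^2/s\ge\frac K4(\log T+\sqrt W)$, the lemma applies for large $K$. It bounds \eqref{eq:crossing} by $C(1+D)/s+Cy\psi(y/10)$. Finally, $y/10\ge2s\sqrt{w_s}$, so the definition of $w_s$ forces $(y/10)\psi(y/10)\le w_s\le r_s^2/s^2$. This proves \eqref{eq:per-candidate}.

Multiply \eqref{eq:per-candidate} by $D$, take expectations, and sum over $s$. The total is at most $C(W+(\log T)^2+\sqrt W\log T)$, which proves the proposition.
\end{proof}

\subsection{The regret at the worst capacity}

\begin{theorem}[Worst capacity]\label{thm:worst}
Let $F$ be the two-uniform mixture, and let $D$ have positive mean and finite variance. Then
\[
\sup_{k\ge0}\Reg(T,k)\asymp(\log T)^2+\sum_{s=1}^T\ \sup_{x>0}\ \min\bigl\{x^2/s^2,\ x\,\Prob(D>x)\bigr\}.
\]
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:logsq}, \ref{prop:worst-lower} and~\ref{prop:worst-upper} with Lemma~\ref{lem:functionals}.
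\end{proof}

\begin{corollary}\label{cor:worst}
Under the same assumptions, $\sup_k\Reg(T,k)=o(T^{1/3})$, and the rates in the last column of Table~\ref{tab:summary} hold.
\end{corollary}

\begin{proof}
Since $x^2\Prob(D>x)\to0$, the $s$th summand is $o(s^{-2/3})$. It is $O(1/s)$ when $\E D^3<\infty$. For the last two rows of the table, balancing the two entries of the minimum gives the orders $(\log s)^{a/2}/s$ and $s^{-2(\alpha-1)/(\alpha+1)}$.
\end{proof}

\begin{remark}[Other bounded densities]\label{rem:density}
The orders \eqref{eq:intro-critical} and \eqref{eq:intro-worst} hold for any value density that is bounded above and away from zero on the two intervals and vanishes elsewhere. To see this, write
\[
\OPT-\ALG=\int_0^\infty\bigl(\min\{k,\#\{\text{values}>t\}\}-\#\{\text{accepted values}>t\}\bigr)\dd t .
\]
The integrand is nonnegative. An increasing bi-Lipschitz change of values that fixes zero therefore changes the regret of each policy by a bounded factor. Such a map carries the given distribution to a two-uniform mixture with the same $q$.
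\end{remark}

\section{Conclusion}

With one candidate per period, a support gap raises the regret from order $\log T$ to order $(\log T)^2$. With independent batches of finite variance, the same gap can raise it to any power of $T$ below $T^{1/4}$ at the critical capacity, and to any power below $T^{1/3}$ at the worst capacity. Theorems~\ref{thm:critical} and~\ref{thm:worst} give the order for every such batch distribution.

The contrast with the gapless case comes from the cost of a forecast error. Without a gap, that cost is quadratic, so the variance of demand controls it. With a gap, a candidate accepted on the wrong side costs a fixed amount, so the probability of a rare surge matters. We have not treated vanishing edge densities or infinite variance. Our leading constant applies only at the critical capacity, and only when the burst term dominates.

\appendix

\section{Tail functionals}\label{app:tail}

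\begin{lemma}[Scaling and comparison]\label{lem:functionals}
The function $\Lambda$ is nondecreasing, and $\Lambda(\lambda x)\le\lambda^{3/2}\Lambda(x)$ for $\lambda\ge1$. Moreover, $\Lambda(x)\asymp I(x)$ for $x>0$, and $\bar\Lambda_T\asymp\Lambda(\sqrt T)$. Replacing $\psi(x)$ by $\Prob(D>x)$ changes $I(x)$ and $w_s$ by bounded factors.
\end{lemma}

\begin{proof}
Monotonicity is clear from \eqref{eq:Lambda}. The scaling bound follows from
\begin{equation}\label{eq:scaling}
\Lambda(x)=\sqrt{2RG}\,x^{3/2}\int_0^1\Bigl(\int_y^1\psi(xt)\dd t\Bigr)^{1/2}\dd y,
\end{equation}
because $\psi$ is nonincreasing. These two properties give $\bar\Lambda_T\asymp\Lambda(\sqrt T)$.

For $y\le x/2$ we have $\int_y^x\psi\ge y\psi(2y)$, so $\Lambda(x)\ge cI(x)$. Conversely, the derivative of $t\mapsto(\int_y^t\psi)^{1/2}$ is at most $\psi(t)^{1/2}/(2\sqrt{t-y})$. Integrating over $0<y<t<x$ gives $\Lambda(x)\le\sqrt{2RG}\,I(x)$.

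Finally, $\inf_{j\ge1}\Prob(\mathrm{Bin}(j,q)\ge qj/2)>0$. Hence $\psi(x)\le\Prob(D>x)\le C\psi(qx/2)$, and the last assertion follows by rescaling $x$.
\end{proof}

\begin{lemma}[Envelope]\label{lem:envelope}
The function $\gamma$ in \eqref{eq:gamma} is positive. For $x,y>0$ and $\lambda\ge1$,
\begin{gather*}
y^{3/2}\psi(y)^{1/2}\le\gamma(y)\le\sup_{t\le y}t^{3/2}\psi(t)^{1/2}\le C\min\{I(y),\sqrt y\},\\
\gamma(\lambda y)\le\lambda^{3/2}\gamma(y),\qquad\int_0^x\frac{\gamma(y)}y\dd y\le\frac52I(x).
\end{gather*}
\end{lemma}

\begin{proof}
Positivity holds because $\psi>0$ on $[0,1)$. The first line follows from the definition, from \eqref{eq:markov}, and from $I(t)\ge\frac23t^{3/2}\psi(t)^{1/2}$. The scaling bound follows from $\psi(\lambda t)\le\psi(t)$. Monotonicity of $\psi$ also gives $y\gamma(y)\le\frac52\int_0^yt\sqrt{t\psi(t)}\dd t$. Divide by $y^2$ and integrate, using Fubini's theorem, to obtain the last bound.
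\end{proof}

\begin{lemma}[Gaussian replacement]\label{lem:gaussian}
Let $Y$ be as in \eqref{eq:Y}. For each fixed $\vartheta\in[-2,2]$,
\[
\lim_{\eps\downarrow0}\ \limsup_{T\to\infty}\ \frac{|\E\Lambda(Y+\vartheta\eps\sqrt T)-\bar\Lambda_T|}{\Lambda(\sqrt T)}=0 .
\]
\end{lemma}

\begin{proof}
Put $f_T(z):=\Lambda(z\sqrt T)/\Lambda(\sqrt T)$. By Lemma~\ref{lem:functionals}, $0\le f_T(z)\le1+|z|^{3/2}$. If $|z'-z|\le\sqrt\eps\,|z|$, the same lemma gives $|f_T(z')-f_T(z)|\le C\sqrt\eps\,(1+|z|^{3/2})$.

By the central limit theorem, we may couple the variables so that $Y/\sqrt T\to\sigma\sqrt{1-\eps^6}\,Z$ in probability. Take $z=\sigma Z$ and $z'=Y/\sqrt T+\vartheta\eps$. The condition $|z'-z|\le\sqrt\eps\,|z|$ fails with probability at most $C\sqrt\eps+o(1)$. Both variables have bounded second moments. By H\"older's inequality, the failure event contributes at most $C\eps^{1/8}+o(1)$.
\end{proof}

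\section{Estimates for sums}\label{app:sums}

\begin{lemma}[Lower deviations]\label{lem:lower-tail}
Let $\Sigma$ be a sum of at most $s$ independent nonnegative variables, each with second moment at most $\E D^2$. For $z>0$,
\[
\Prob(\Sigma\le\E\Sigma-z)\le\exp\bigl(-z^2/(2s\,\E D^2)\bigr).
\]
\end{lemma}

\begin{proof}
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{-\lambda(\Sigma-\E\Sigma)}\le e^{\lambda^2s\E D^2/2}$ for $\lambda\ge0$. Apply Markov's inequality with $\lambda=z/(s\,\E D^2)$.
\end{proof}

\begin{lemma}[Upper deviations: lower bounds]\label{lem:tail-below}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item For all sufficiently large $n$, $\Prob(S_n\ge\frac\sigma5\sqrt{n\log n})\ge n^{-1/4}$.
\item There are $c,K_0>0$ such that $\Prob(S_n\ge x/2)\ge cn\psi(x)$ whenever $n\ge1$ and $x\ge\sqrt{K_0n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
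For (i), split the sum into $h:=\lfloor(\log n)/10\rfloor$ groups of at least $\lfloor n/h\rfloor$ terms each. By the central limit theorem, each group sum is at least $\sigma\sqrt{\lfloor n/h\rfloor}$ with probability at least $1/8$. All of these events occur with probability at least $8^{-h}\ge n^{-1/4}$. In that case $S_n\ge\sigma\sqrt{nh/2}\ge\frac\sigma5\sqrt{n\log n}$.

For (ii), put $c_*:=\inf_{j\ge0}\Prob(S_j\ge0)$. Each of these probabilities is positive and they tend to $1/2$, so $c_*>0$. Choose $K_0$ so large that $n\psi(x)\le c_*/2$ and $x\ge2m$. Consider the event that the $i$th count is the only one above $x$ and that the other centered counts have a nonnegative sum. These $n$ events are disjoint. Each has probability at least $c_*\psi(x)/2$, and each implies $S_n\ge x-m\ge x/2$.
\end{proof}

\begin{lemma}[Upper deviations: upper bounds]\label{lem:tail-above}
There is a constant $C_0$ with the following property. If $y\ge3$ and $y^2\ge C_0s(\log y+\gamma(y)^{1/2})$, then for every $\eps>0$,
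\begin{align*}
\Prob(S_s>y)&\le s\psi(y/10)+\frac1y,\\
\Prob(S_s>(1+\eps)y)&\le s\psi(y)+\frac1y+\frac{C}{\eps^2y}\Bigl(\frac{s\gamma(y)}{y^2}\Bigr)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Put $N':=N\wedge(y/10)$ and $\lambda:=2(\log y)/y$, so that $e^{\lambda N'}\le y^{1/5}$. By \eqref{eq:gamma}, $\psi(t)\le y^2\gamma(y)^2t^{-5}$ for $t\le y$. Integrating this tail bound gives
\[
\E\bigl[(N')^2\1_{\{N'>1/\lambda\}}\bigr]\le C\min\Bigl\{1,\frac{\gamma(y)^2(\log y)^3}y\Bigr\}
\le C\gamma(y)^{1/2}\frac{(\log y)^{3/4}}{y^{1/4}} .
\]
Hence $\E[(N')^2e^{\lambda N'}]\le C+C\gamma(y)^{1/2}/\log y$. Since $e^x\le1+x+x^2e^x/2$ for $x\ge0$,
\[
s\log\E e^{\lambda(N'-m)}\le\frac{Cs\log y}{y^2}\bigl(\log y+\gamma(y)^{1/2}\bigr)\le\log y
\]
when $C_0$ is large. By Markov's inequality, the probability that $S_s>y$ while every count is at most $y/10$ is at most $e^{-\lambda y}y=1/y$. A union bound proves the first inequality.

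For the second, the probability that some count exceeds $y$ is at most $s\psi(y)$. The only case left is that some count lies in $(y/10,y]$. Then $S_s>(1+\eps)y$ requires the other centered counts to have sum above $\eps y$. By independence and Chebyshev's inequality, this case has probability at most $s\psi(y/10)\cdot s\sigma^2/(\eps y)^2$. Finally, $\psi(y/10)\le10^5\gamma(y)^2/y^3$.
\end{proof}

\end{document}
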